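# The limit of bias correction in conditional multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much bias can be removed when the conditional stable tail dependence function is estimated at a point and the margins are unknown. The covariate has dimension $p$, and the margins are $\eta$-Hölder in it. A uniform third order condition holds, with remainder exponent $\gamma$ and a nonvanishing second order term, and its first two terms have smoothness $s\ge1$. Let $\kappa=(2+p/\eta)/s+(1+p/\eta)/\gamma$. Assume that $s\ge3$, or that the Hölder exponent of the dependence structure in the covariate is at most $\eta/(1/s+1/\gamma)$. Over such a class, with large enough constants, we prove that a worst-case bias $n^{-\mu}$ with $\mu>1/\kappa$ forces a worst-case variance exponential in a power of $n$. This barrier is caused by the margins alone. Conversely, every $\mu<1/\kappa$ is attained with polynomially bounded variance. In an explicit range of parameters, the variance has the order that is optimal for known margins.

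**Keywords:** Bias correction, bias-variance trade-off, conditional stable tail dependence function, lower bound.

## 1 Introduction

The strength of the dependence between extreme events often changes with a covariate. Let $(Y^{(1)},\dots,Y^{(d)})$, $d\ge2$, be a response with continuous conditional margins $F_j(\cdot|x)$ given $X=x\in\mathbb R^p$. Put $U_j:=1-F_j(Y^{(j)}|X)$ and

$$L_t(z|x):=t^{-1}\,\mathbb P\left(U_1\le tz_1\text{ or }\dots\text{ or }U_d\le tz_d\,|\,X=x\right).$$

The conditional stable tail dependence function is $L(z|x):=\lim_{t\downarrow0}L_t(z|x)$.

Without covariates, the optimal rate under a second order condition is due to Drees and Huang (1998). Bias corrections were given by Fougères *et al.* (2015) and Beirlant *et al.* (2016), and finite sample expansions by Bücher *et al.* (2026). Local estimators for the regression problem were proposed by Gardes and Girard (2015) and Escobar-Bach *et al.* (2018). Adapting an idea of Gomes *et al.* (2008), Escobar-Bach *et al.* (2020) then removed the leading bias term without changing the asymptotic variance. Their condition (3) makes the estimation of the margins negligible.

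This raises the question of how far bias correction can go once that condition is dropped, and at what cost in variance. With known margins, any polynomial reduction of the bias has a polynomial price. We show that unknown margins create a critical order $n^{-1/\kappa}$ below which the price is exponential, provided that $L$ is smooth enough or that its Hölder exponent in $x$ is small enough. We also construct an estimator reaching every polynomial order above the critical one.

Lower bounds for the bias-variance trade-off were obtained by Low (1995) and by Derumigny and Schmidt-Hieber (2023), and their approach settles the case of known margins. Doss and Sethuraman (1989), Liu and Brown (1993) and Hirano and Porter (2012) showed that the variance can diverge as the bias vanishes, in particular for singular problems and nondifferentiable functionals. Our barrier is quantitative, and it occurs for every finite smoothness of $L$. We know of no earlier bound of this kind for tail dependence.

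Several of our tools are borrowed. Mixtures over a nuisance function and corrections by $U$-statistics are used as in Robins *et al.* (2008) and Kennedy *et al.* (2024). Reducing a bias to the $s$-th power of a pilot error is familiar for smooth functionals (Koltchinskii, 2022; Chang and Kuchibhotla, 2026). Section 4.3 uses an erasure argument in the spirit of information percolation (Polyanskiy and Wu, 2020), and Section 4.4 uses polynomial approximation as in Lepski *et al.* (1999) and Cai and Low (2011).

Section 2 contains the lower bounds and the estimator, Section 3 illustrates the rates, and the proofs are collected in Section 4.

## 2 Lower bounds, estimator and convergence results

We observe $n$ independent copies of $(Y,X)$, with $X\in[0,1]^p$. Let $\|\cdot\|$ be the maximum norm. Fix $x_0\in(0,1)^p$, $y\in(0,1)^d$ and a closed cube $\mathcal Y\subset(0,1)^d$ centered at $y$. Fix also constants $0<a_0\le a_1<\gamma$, $\eta,\zeta,\eta_f\in(0,1]$, $s\ge1$ and $A$, and put $K:=\lceil s\rceil-1$.

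**Third order condition.** *There are $a\in[a_0,a_1]$ and a function $M$, with $|M|\le A$ and $|M(y|x_0)|\ge1/A$, such that for all $t\in(0,1]$, $z\in[0,1]^d$ and $x$,*
$$|L_t(z|x)-L(z|x)-t^aM(z|x)|\le At^\gamma .$$

**Assumption $(\mathcal F_m)$.** *$\sup_u|F_j(u|x)-F_j(u|x')|\le A\|x-x'\|^\eta$ for all $j,x,x'$.*

**Assumption $(\mathcal D)$.** *$X$ has a density $f$ with $1/A\le f\le A$ and $|f(x)-f(x')|\le A\|x-x'\|^{\eta_f}$.*

**Assumption $(\mathcal L)$.** *$|L(z|x)-L(z|x')|+|M(z|x)-M(z|x')|\le A\|x-x'\|^\zeta$ for all $z\in[0,1]^d$ and $x,x'$.*

**Assumption $(\mathcal S)$.** *If $s>1$, the partial derivatives of $L(\cdot|x_0)$ and $M(\cdot|x_0)$ up to order $K$ exist on $\mathcal Y$ and are bounded by $A$. Those of order $K$ are $(s-K)$-Hölder with constant $A$.*

The first four conditions are uniform counterparts of those in Escobar-Bach *et al.* (2020), with $a=|\rho|$ and $\gamma=|\rho|+|\rho'|$. For $s=1$ no differentiability is assumed, as in their paper.

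Let $\mathcal P$ be the class of distributions satisfying these conditions. For an estimator $T$ of $L(y|x_0)$, we write $\mathsf{Bias}(T)$, $\mathsf{Var}(T)$ and $\mathsf{MSE}(T)$ for the suprema over $\mathcal P$ of its absolute bias, variance and mean squared error. Set

$$r:=\frac p\eta,\qquad \kappa_0:=\frac1\gamma+\frac p\zeta,\qquad \kappa:=\frac{2+r}{s}+\frac{1+r}{\gamma}.$$

### 2.1 Known margins

The following benchmark comes from standard arguments.

**Proposition 2.1** *For $A$ large enough, there is a constant $C$ such that, for all $n$ and $0<\varepsilon\le1/C$, every estimator with $\mathsf{Bias}(T)\le\varepsilon$ satisfies*
$$\mathsf{Var}(T)\ge (Cn\varepsilon^{\kappa_0})^{-1},$$
*even if $f$, $a$ and the margins are known. When they are known, this bound is attained up to a constant.*

### 2.2 A lower bound for the bias

Our main result holds under the condition

$$s\ge3\qquad\text{or}\qquad \zeta\,(1/s+1/\gamma)\le\eta. \tag{1}$$

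**Theorem 2.2** *Assume (1) and let $A$ be large enough. There are $q,\nu>0$ such that, for $n$ large, every integer $D\in[\log n,n^\nu]$ and every estimator $T$,*
$$\mathsf{Var}(T)\le e^D\quad\Longrightarrow\quad\mathsf{Bias}(T)\ge n^{-1/\kappa}D^{-q}.$$
*This remains true if $f$, $a$, $M$ and all margins but one are known. For $s\ge3$, it remains true if in addition $L(\cdot|x)$ is known not to depend on $x$.*

Thus a polynomially bounded variance leaves a bias of at least $n^{-1/\kappa}$, up to a power of $\log n$. A bias $O(n^{-\mu})$ with $\mu>1/\kappa$ requires a variance of at least $\exp(n^{\nu'})$ for some $\nu'>0$. By Proposition 2.1, one unknown margin is responsible for this.

The exponent has a simple meaning. At tail level $t$, the margins can be estimated with relative error $\delta=(nt^{1+r})^{-1/(2+r)}$. The critical bias is the common value of $t^\gamma$ and $\delta^s$ when the two are balanced.

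### 2.3 A bias-corrected estimator

Fix $0<\mu<1/\kappa$ and put $\varepsilon:=n^{-\mu}$. For a level $t\asymp\varepsilon^{1/\gamma}$, let

$$b:=\varepsilon^{1/s},\quad h:=\varepsilon^{1/\zeta},\quad \nu_0:=\frac{1-\mu\kappa}{3+r},\quad\delta:=bn^{-\nu_0},\quad c:=(t\delta)^{1/\eta}.$$

Divide the cube of side $h$ centered at $x_0$ into $B$ equal cubic cells $Q$. Their side $h'$ is chosen between one half and one times $\min\{h,c,(t\sqrt\varepsilon)^{1/\eta}\}$. Let $\mathcal I:=\{i\in\mathbb N_0^d:i_1+\dots+i_d\le K\}$ and $V:=(i^\alpha)_{i,\alpha\in\mathcal I}$. This matrix is invertible, since a polynomial of degree at most $K$ is determined by its values on $\mathcal I$.

The sample is split into a fixed number of parts of size $\asymp n$. Below, $k_0$ and $J$ are large fixed integers and $\nu_1>0$ is small.

**Step 1.** From the first part, compute the histogram estimate $\widehat f$ of $f(x_0)$ with bandwidth $h_1:=n^{-1/(2p)}$, truncated to $[1/A,A]$. Let $N_Q$ be the number of observations in this part whose covariate is within distance $c$ of the center of $Q$. For $0\le l\le K$, let $q_{Q,j,l}$ be the $\lceil N_Qt(y_j+bl)\rceil$-th largest of their $j$-th responses, or $0$ if $N_Q=0$.

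**Step 2.** Define the following functions of one observation:

$$\pi_Q:=\frac{\mathbb 1_{\{X\in Q\}}}{\widehat f\,h'^p},\qquad
\phi_{Q,i,j}:=\frac{\pi_Q}{b}\Big(\frac1t\mathbb 1_{\{Y^{(j)}>q_{Q,j,i_j}\}}-y_j\Big),\qquad
\psi_{Q,i}:=\frac{\pi_Q}{t}\mathbb 1_{\{Y^{(j)}>q_{Q,j,i_j}\text{ for some }j\}}.$$

Let $K':=\max(K,1)$. On a given part, $\mathbb U[f_1,\dots,f_{K'}]$ denotes the average of $f_1\otimes\dots\otimes f_{K'}$ over all $K'$-tuples of distinct observations. Put
$$\widehat G_i:=B^{-1}\sum_Q\mathbb U[\psi_{Q,i},\pi_Q,\dots,\pi_Q].$$
Define $\widehat V_{i\alpha}$ in the same way, with $\alpha_j$ arguments equal to $\phi_{Q,i,j}$ for each $j$ and the other $K'-|\alpha|$ equal to $\pi_Q$. Starting from $\widehat\beta^{(0)}=0$, and using a new part each time, iterate

$$\widehat\beta^{(k)}:=\widehat\beta^{(k-1)}+V^{-1}\big(\widehat G^{(k)}-\widehat V^{(k)}\widehat\beta^{(k-1)}\big).\tag{2}$$

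Let $\widehat L_t$ be the coordinate $\alpha=0$ of $\widehat\beta^{(k_0)}$.

**Step 3.** From the last part, keep the observations with $\|X-x_0\|\le h_1$. Let $e_0,e_1,e_2$ be their rank-based empirical versions of $L_{t'}(y|x_0)$ at $t'=t_1,2t_1,4t_1$, where $t_1:=n^{-\nu_1}$. Let $\widehat\vartheta$ be $(e_2-e_1)/(e_1-e_0)$ truncated to $[2^{a_0},2^{a_1}]$, or $2^{a_0}$ if the ratio is undefined. The estimator is

$$\overline L:=\sum_{l=0}^Jw_l\,\widehat L_{2^l\varepsilon^{1/\gamma}},\qquad\text{where}\quad\sum_{l=0}^Jw_lu^l:=\Big(\frac{u-\widehat\vartheta}{1-\widehat\vartheta}\Big)^J.$$

It uses the constants defining $\mathcal P$, but not $f$, $a$ or the margins. To describe its variance, let $\kappa_1:=(1+r)/\gamma+r/2$ and

$$\kappa_*:=\begin{cases}\kappa_0,&s=1,\\ \kappa_0+2/s,&1<s\le2,\\ \max\Big\{\kappa_1,\ \kappa_0+\dfrac2s,\ \dfrac{\kappa_0+(K-1)\kappa_1}{K}+\dfrac2s\Big\},&s>2.\end{cases}$$

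**Theorem 2.3** *Let $0<\mu<1/\kappa$; condition (1) is not required. For suitable $k_0$, $J$ and $\nu_1$, we have $\mathsf{Bias}(\overline L)=O(n^{-\mu})$, and $\mathsf{Var}(\overline L)$ is bounded by a power of $n$. If also $\mu<1/\kappa_*$, then*
$$\mathsf{MSE}(\overline L)=O\big(n^{-2\mu}+n^{\mu\kappa_0-1}\big).$$

**Corollary 2.4** *Assume (1) and let $A$ be large enough.*

*(a) Suppose that $\kappa_*\le\kappa$ and $\mu\ge1/(\kappa_0+2)$. If $\mu<1/\kappa$, the smallest order of $\mathsf{Var}(T)$ compatible with $\mathsf{Bias}(T)=O(n^{-\mu})$ is $n^{\mu\kappa_0-1}$, as for known margins. If $\mu>1/\kappa$, it is at least $\exp(n^{\nu'})$ for some $\nu'>0$.*

*(b) If $s\le2+4/r$, the minimax root mean squared error is $n^{-1/\max(\kappa_0+2,\,\kappa)+o(1)}$.*

The critical bias is thus determined up to a factor $n^{o(1)}$ under (1). We do not determine it when (1) fails. Nor do we find the optimal polynomial order of the variance for $1/\kappa_*\le\mu<1/\kappa$.

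## 3 Illustration

Take $\eta=\zeta=1$, $s=3$ and $\gamma=1$, the value of $\gamma$ in the Student model of Escobar-Bach *et al.* (2020). Then $\kappa_0=p+1$ and $\kappa=(4p+5)/3$, and both parts of Corollary 2.4 apply for $p\le4$.

In Theorem 2.5 of that paper, the standard deviation $(kh^p)^{-1/2}$ must dominate both $(k/n)^\gamma$ and $(n/k)n^{-1/(2+r)}$. It is therefore of larger order than $n^{-1/\{(2+r)(1+1/\gamma)\}}$. That theorem needs no differentiability and provides a limit law, so the second column below serves only as a reference.

| $p$ | Bound on the rate in their Theorem 2.5 | Minimax rate | Critical bias |
|---|---|---|---|
| 1 | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/3}$ |
| 2 | $n^{-1/8}$ | $n^{-1/5}$ | $n^{-3/13}$ |
| 3 | $n^{-1/10}$ | $n^{-1/6}$ | $n^{-3/17}$ |
| 4 | $n^{-1/12}$ | $n^{-1/7}$ | $n^{-1/7}$ |

For $p=1$, a bias of order $n^{-0.33}$ is attainable with a variance of order $n^{-0.34}$. A bias of order $n^{-0.34}$ requires a variance exceeding every power of $n$, whereas a variance of order $n^{-0.32}$ suffices in the setting of Proposition 2.1. For $p=4$, no estimator with polynomially bounded variance has a bias polynomially smaller than the minimax rate.

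## 4 Proofs

The letter $C$ denotes constants that do not depend on $n$, $D$, $\varepsilon$ or the distribution. In Sections 4.1 to 4.4 they do not depend on $A$ either.

### 4.1 A reference model

In all the lower bounds, $X$ is uniform, $a=a_0$, and $(Y^{(1)},Y^{(2)})=(-U,-Z)$ with $(U,Z)\in(0,1)^2$.

**The copula.** Let $\chi:[0,\infty)\to[0,1]$ be infinitely differentiable, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $W$ be the copula with density $0$ on $[0,1/4]^2$, $8/9$ on $(1/4,1]^2$ and $4/3$ elsewhere. With $R_\beta(u,v):=uv(u+v)^{\beta-1}$, put

$$C_0(u,v):=W(u,v)+\omega\,\chi(u)\chi(v)\,(R_0+R_a+R_\gamma)(u,v).$$

The second term vanishes on the boundary of the square, and

$$\partial_u\partial_vR_\beta=(u+v)^{\beta-1}\Big\{\beta+(\beta-1)(\beta-2)\frac{uv}{(u+v)^2}\Big\}.$$

For fixed $\beta>0$, the expression in braces is bounded below by a positive constant. Hence, for a small fixed $\omega>0$, $C_0$ is a copula with density

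$$g_0(u,v)\asymp uv(u+v)^{-3}+(u+v)^{a-1}.\tag{3}$$

**Reduction to $d=2$.** In every model below, the event $E:=\{U>1/2,Z>1/2\}$ has probability $2/9$ given $X$, and $(U_1,U_2)=(U,Z)$ on $E$. If $d>2$, put $\omega_d:=2/\{9(d-2)\}$. On $E$, choose one index $j\ge3$ uniformly and draw $U_j$ uniformly on $(0,\omega_d)$. Draw all remaining $U_j$, $j\ge3$, uniformly on $(\omega_d,1)$, and set $Y^{(j)}=-U_j$.

These $U_j$ are uniform given $X$. If $C(\cdot,\cdot|x)$ is the copula of $(U,Z)$, then for $t'$ below a constant $t_0\le1/8$,

$$L_{t'}(z|x)=\sum_jz_j-C(t'z_1,t'z_2|x)/t'.$$

The randomization is the same in all models. Averaging $T$ over it preserves the mean and does not increase the variance. We may therefore assume that $T$ depends only on the triples $(X_i,U_i,Z_i)$.

**The third order condition.** For $C_0$ this condition holds with $L=\sum_jz_j-\omega R_0$ and $M=-\omega R_a$. The levels $t'>t_0$ only require $A$ to be large. We shall add to $C_0$ perturbations with the following property, for some small $t$:

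> **(P)** The perturbation agrees on $[0,t/8]^2$ with a function that is homogeneous of order one, and differs from that function by at most $Ct^\gamma(u+v)$ on $[0,t_0]^2$.

The homogeneous function is then subtracted from $L$, and $M$ is unchanged. The remainder at level $t'$ increases by at most $Ct^\gamma\mathbb 1_{\{t'>t/8\}}\le C(8t')^\gamma$. So the third order condition still holds for $A$ large. The limit form used by Escobar-Bach *et al.* (2020) holds too, with $N=-\omega R_\gamma$.

**The margins.** For $t\le1/8$, let

$$G_\theta(z):=z+(e^\theta-1)\,z\,\chi(z/(2t)).$$

For small real $\theta$, this is a distribution function on $[0,1]$. It equals $ze^\theta$ on $[0,t/2]$ and $z$ on $[t,1]$. If $|\theta(x)|\le\delta$ and $\theta(\cdot)$ is $C\delta/c$-Lipschitz, then
$$|G_{\theta(x)}-G_{\theta(x')}|\le Ct\delta\min(1,\|x-x'\|/c).$$
Thus $(\mathcal F_m)$ holds whenever $c^\eta\ge t\delta$.

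The density of $C_0(u,G_\theta(z))$ is $g_\theta(u,z):=g_0(u,G_\theta(z))G_\theta'(z)$. For fixed $u$, the restriction of $g_0(u,\cdot)$ to $(0,1/4)$ extends holomorphically to the right half-plane. If $z<t$ and $|v/z-1|\le1/2$, then $|u+v|\asymp u+z$, so that $|g_0(u,v)|\le Cg_0(u,z)$ by (3). Hence $g_\theta/g_0$ is holomorphic and bounded on a fixed complex disc $|\theta|\le\theta_0$. On this disc, the Schwarz lemma and the identity theorem give

$$|g_\theta/g_0-1|\le C|\theta|\,\mathbb 1_{\{z<t\}},\qquad\int g_\theta=1.\tag{4}$$

Finally, put
$$S(u,v):=\frac{u^2v^2}{(u+v)^3},\qquad w(u,v):=\log\frac{vy_1}{uy_2},\qquad\Psi_h(x):=\Big(1-\frac{\|x-x_0\|}{h}\Big)_+.$$
Applying $u\partial_u$, $z\partial_z$ or both to $S(u,ze^\theta)$ gives a function bounded by $CS(u,z)$. Moreover, $S(u,z)/(uz)\le Cg_0(u,z)$. Therefore, for $\lambda\ge0$, real $\psi$ and complex $|\theta|\le\theta_0$,

$$\big|\partial_u\partial_z\{\chi(u/t)\chi(z/t)S(u,ze^\theta)\cos(\lambda w(u,z)+\psi)\}\big|\le C(1+\lambda^2)\,g_0(u,z)\,\mathbb 1_{\{z<t\}}.\tag{5}$$

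### 4.2 Proof of Proposition 2.1

It suffices to prove both statements with $\varepsilon$ replaced by a constant multiple. Let $t=\varepsilon^{1/\gamma}$ and $h=\varepsilon^{1/\zeta}$. Take uniform margins and the copulas

$$C_0(u,v)+\tau\varepsilon\,\Psi_h(x)\chi(u/t)\chi(v/t)S(u,v),\qquad\tau\in[0,1].$$

By (5) and (P), these models lie in $\mathcal P$, and the Fisher information for $\tau$ is at most $Cn\varepsilon^2th^p$. The target changes by $\varepsilon S(y_1,y_2)$ between $\tau=0$ and $\tau=1$. If the bias is at most a quarter of this, then $|\partial_\tau\mathbb E_\tau T|\ge\varepsilon S(y_1,y_2)/2$ for some $\tau$. The Cramér–Rao inequality gives $\mathsf{Var}(T)\ge(Cnth^p)^{-1}$, and $th^p=\varepsilon^{\kappa_0}$.

Conversely, let $\widetilde L_t$ be the sample mean of
$$\{th^pf(X)\}^{-1}\mathbb 1_{\{\|X-x_0\|\le h/2,\ U_j\le ty_j\text{ for some }j\}}.$$
Then $(2^a\widetilde L_t-\widetilde L_{2t})/(2^a-1)$ has bias $O(t^\gamma+h^\zeta)$ and variance $O((nth^p)^{-1})$. ∎

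### 4.3 Proof of Theorem 2.2 when $s\ge3$

We add a small, fast oscillation to $L$, and show that a random second margin hides its phase. Let

$$\ell:=D^2,\quad\varepsilon:=n^{-1/\kappa}D^{-q},\quad t:=\varepsilon^{1/\gamma},\quad\lambda:=\varepsilon^{-1/s},\quad\delta:=\ell^3/\lambda,\quad c:=1/\lfloor(t\delta)^{-1/\eta}\rfloor .$$

We have $ntc^p\delta^2\le Cn\varepsilon^\kappa\ell^{3(2+r)}$. Choosing $q$ large and then $\nu$ small, we get for large $n$

$$ntc^p\delta^2\le\ell^{-3},\qquad\delta\le\ell^{-2},\qquad\varepsilon^{-1}+c^{-p}\le n^C.\tag{6}$$

**The models.** Consider

$$C_0(u,G_\theta(z))+\varepsilon\,\chi(u/t)\chi(z/t)S(u,ze^\theta)\cos(\lambda w(u,z)+\psi),$$

and let $g_{\theta,\psi}$ be its mixed derivative, which is holomorphic in $\theta$. Since $s\ge3$, we have $\varepsilon\lambda^2\le1/\lambda\le\delta$. By (4) and (5), for complex $|\theta|\le4\delta$ and real $\psi$,

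$$|g_{\theta,\psi}/g_0-1|\le C\delta\,\mathbb 1_{\{z<t\}},\qquad\int g_{\theta,\psi}=1.\tag{7}$$

For real $\theta$, this is a probability density whose first margin is uniform and whose second is $G_\theta$.

Divide $[0,1]^p$ into cells $Q$ of side $c$. Given numbers $\xi_v$ at the vertices of this grid, let $\theta_\xi(x)$ be $\delta$ times their multilinear interpolation. For $\|\xi\|\le1$, let $P_{\xi,\varphi}$ be the model with conditional density $g_{\theta,\varphi+\lambda\theta}$, where $\theta=\theta_\xi(x)$. Its copula is

$$C_0(u,v)+\varepsilon\,\chi(u/t)\chi(ve^{-\theta}/t)S(u,v)\cos(\lambda w(u,v)+\varphi).$$

Hence (P) holds, and

$$L(z|x)=\sum_jz_j-\omega R_0(z_1,z_2)-\varepsilon S(z_1,z_2)\cos(\lambda w(z_1,z_2)+\varphi).$$

This function depends on neither $x$ nor $\xi$, and it satisfies $(\mathcal S)$ because $\varepsilon\lambda^s=1$. Thus $P_{\xi,\varphi}\in\mathcal P$. The targets for $\varphi=0$ and $\varphi=\pi$ differ by $2\varepsilon S(y_1,y_2)$.

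Let the $\xi_v$ be independent, each distributed as the average of $\ell+2$ independent uniform variables on $[-1,1]$. Their density $\phi$ has $\ell$ continuous derivatives. Placing each derivative on a different factor of the convolution gives

$$\int|\phi^{(j)}|\le(\ell+2)^j,\qquad j\le\ell.\tag{8}$$

Let $\overline P_\varphi$ be the resulting mixture of the laws $P_{\xi,\varphi}^{\otimes n}$. We shall prove that

$$\int|d\overline P_0-d\overline P_\pi|\le n^Ce^{-\ell}.\tag{9}$$

**Bounds for one cell.** Condition on all $X_i$ and all $\mathbb 1_{\{Z_i<t\}}$. By (7), their law is the same in each of our models as in the reference model $g_0$.

Put $k:=(\ell\delta)^{-2}\ge\ell^2$. The number of observations with $X_i\in Q$ and $Z_i<t$ is binomial with mean at most $k/\ell$. It therefore exceeds $k$ with probability at most $(e/\ell)^k$. At a cost $n^Ce^{-\ell}$ in (9), we may assume that it exceeds $k$ in no cell. From now on, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms under the conditional reference law.

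For real $\varphi$, real $\xi$ with $\|\xi\|\le2$, and complex $|\tau|\le2$, define

$$\Lambda_Q(\xi,\tau,\varphi):=\prod_{i:X_i\in Q}\frac{g_{\theta_\xi(X_i)+\delta\tau,\ \varphi+\lambda\theta_\xi(X_i)}}{g_0}(U_i,Z_i),\qquad\widetilde\Lambda_Q:=1+\frac{\Lambda_Q-1}{\sigma},$$

where $\sigma:=9^{-p}/e$. The likelihood ratio of $P_{\xi,\varphi}^{\otimes n}$ is $\prod_Q\Lambda_Q(\xi,0,\varphi)$.

By (7), $\Lambda_Q$ has at most $k$ factors different from one. They are independent, have mean one, and lie within $C\delta$ of one. Hence $\|\Lambda_Q-1\|_2^2\le(1+C\delta^2)^k-1\le C\ell^{-2}$, and so

$$\|\widetilde\Lambda_Q(\xi,\tau,\varphi)\|_1\le2.\tag{10}$$

For $\tau=0$, $\log\Lambda_Q$ is a sum of at most $k$ independent terms, each bounded by $C\delta$ and with mean at least $-C\delta^2$. By Hoeffding's inequality, the event $\{\widetilde\Lambda_Q<0\}=\{\Lambda_Q<1-\sigma\}$ has probability at most $\exp(-\ell^2/C)\le e^{-\ell}$. As $\widetilde\Lambda_Q$ has mean one and is at least $-1/\sigma$,

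$$\|\widetilde\Lambda_Q(\xi,0,\varphi)\|_1\le1+2e^{-\ell}/\sigma.\tag{11}$$

**Reduction to small clusters.** Let $\mathcal R$ be a random set containing each cell independently with probability $\sigma$. Since $\Lambda_Q=1-\sigma+\sigma\widetilde\Lambda_Q$,
$$\prod_Q\Lambda_Q=\mathbb E_{\mathcal R}\prod_{Q\in\mathcal R}\widetilde\Lambda_Q.$$
Call two cells adjacent if they share a vertex. Distinct connected components $\mathcal G$ of $\mathcal R$ involve disjoint sets of the $\xi_v$. The likelihood ratio of $\overline P_\varphi$ is therefore

$$\mathbb E_{\mathcal R}\prod_{\mathcal G}I_\varphi(\mathcal G),\qquad I_\varphi(\mathcal G):=\mathbb E_\xi\prod_{Q\in\mathcal G}\widetilde\Lambda_Q(\xi,0,\varphi).\tag{12}$$

Distinct components also involve disjoint observations, so $\|\cdot\|_1$ factorizes over them. By (6) and (11), any product of terms $I_0(\mathcal G)$ or $I_\pi(\mathcal G)$ over distinct components has norm at most $2$.

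A connected set of $\ell$ cells can be traversed by a walk of fewer than $2\ell$ steps, so there are at most $c^{-p}9^{p\ell}$ such sets. Hence $\mathcal R$ has a component with more than $\ell$ cells with probability at most $c^{-p}e^{-\ell}$. Changing the factors in (12) one at a time, we see that (9) follows from

$$\|I_0(\mathcal G)-I_\pi(\mathcal G)\|_1\le e^{-\ell}\qquad\text{whenever }|\mathcal G|\le\ell.\tag{13}$$

**A small cluster does not reveal the phase.** Let $\mathcal V$ be the set of vertices of $\mathcal G$, so that $|\mathcal V|\le2^p\ell$. For $\tau\in[0,1]$, put

$$\Xi(\tau):=\int_{\mathbb R^{\mathcal V}}\prod_{v\in\mathcal V}\phi(\xi_v+\tau)\prod_{Q\in\mathcal G}\widetilde\Lambda_Q(\xi,\tau,0)\,d\xi .$$

Adding $\tau$ to every $\xi_v$ adds $\delta\tau$ to $\theta_\xi$ on $\mathcal G$. Since $\lambda\delta=\ell^3$, this change of variables gives

$$\Xi(\tau)=I_{-\ell^3\tau}(\mathcal G).$$

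At the points $\tau=j\pi/\ell^3$, $j=0,\dots,\ell$, the function $\Xi$ thus alternates between $I_0(\mathcal G)$ and $I_\pi(\mathcal G)$. Its $\ell$-th finite difference on these points is $\pm2^{\ell-1}\{I_0(\mathcal G)-I_\pi(\mathcal G)\}$.

On the other hand, apply Cauchy's formula on circles of radius one. By (10), the $j$-th derivative in $\tau$ of $\prod_{Q\in\mathcal G}\widetilde\Lambda_Q$ has norm at most $2^\ell j!\le2^\ell\ell^j$ for $j\le\ell$. With (8), Leibniz's rule yields

$$\|\Xi^{(\ell)}(\tau)\|_1\le2^\ell\{2^p\ell(\ell+2)+\ell\}^\ell\le(C\ell^2)^\ell.$$

The finite difference therefore has norm at most $(\pi/\ell^3)^\ell(C\ell^2)^\ell\le e^{-\ell}$. This proves (13), and hence (9).

**Conclusion.** Let $\mathsf{Var}(T)\le e^D$. We may assume that $\mathsf{Bias}(T)\le1$, so that $T$ has second moment at most $Ce^D$ under both mixtures. By the Cauchy–Schwarz inequality and (9), its two means differ by at most $n^Ce^{(D-D^2)/2}=o(\varepsilon)$. Hence $\mathsf{Bias}(T)\ge\varepsilon S(y_1,y_2)/2\ge\varepsilon/D$. This is the assertion, with $q+1$ in place of $q$. ∎

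### 4.4 Proof of Theorem 2.2 when $\zeta(1/s+1/\gamma)\le\eta$

Keep $\ell,\varepsilon,\lambda,\delta$ as in Section 4.3, and now set

$$\varepsilon':=\ell^3\varepsilon=\lambda^{1-s}\delta,\qquad t:=\varepsilon'^{\,1/\gamma},\qquad c:=(t\delta)^{1/\eta}.$$

For $q$ large and $\nu$ small, $\varepsilon'$ and $\delta$ tend to zero and $ntc^p\delta^2\le1$. Since $\delta\ge\varepsilon'^{\,1/s}$, the assumption on $\zeta$ gives $c^\zeta\ge\varepsilon'$.

Define

$$\varrho(w):=-\lambda^{1-s}\chi(|w|)\sqrt{w^2+\lambda^{-2}},\qquad\Gamma(u,z):=\omega'\chi(u)\chi(z)\,u\,\varrho(w(u,z)).$$

We have $|\varrho|\le C\lambda^{1-s}$, and $|\varrho^{(j)}|\le C\lambda^{j-s}$ for $1\le j\le K+1$. So $\varrho$ has bounded Hölder norm of order $s$. The convexity of $w\mapsto\sqrt{w^2+\lambda^{-2}}$ also gives the one-sided bound $\varrho''\le C\lambda^{1-s}$.

Now $\partial_u\partial_z\{u\varrho(w)\}=(\varrho'-\varrho'')(w)/z$. On the support of $\Gamma$ we have $u\asymp z$, and hence $g_0\ge1/(Cz)$. It follows that $\partial_u\partial_z\Gamma\ge-g_0/4$ for a small fixed $\omega'>0$.

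For $\tau\in[-1,1]$, let $P_\tau$ have the conditional distribution function

$$C_0(u,G_\theta(z))+\Gamma(u,z),\qquad\theta=\delta\tau\Psi_c(x).$$

Its density is at least $g_0/2$, and its copula is $C_0(u,v)+\Gamma(u,G_\theta^{-1}(v))$. Since $|\log(G_\theta^{-1}(v)/v)|\le\delta$ and $\delta|\varrho'|\le Ct^\gamma$, property (P) holds, with

$$L(z|x)=\sum_jz_j-\omega R_0(z_1,z_2)-\omega'z_1\,\varrho\big(w(z_1,z_2)-\delta\tau\Psi_c(x)\big).$$

Between $x$ and $x'$, this function changes by at most $C\varepsilon'\min(1,\|x-x'\|/c)\le C\|x-x'\|^\zeta$. Thus $P_\tau\in\mathcal P$. Up to a constant free of $\tau$, the target equals

$$\omega'y_1\,\varepsilon\sqrt{\ell^6\tau^2+1}=\omega'y_1\,\varepsilon\,\ell^3|\tau|+O(\varepsilon).\tag{14}$$

By (4), the likelihood ratio $dP_\tau^{\otimes n}/dP_0^{\otimes n}$ extends holomorphically to $|\tau|\le3$. Its squared $L^2(P_0^{\otimes n})$ norm there is at most $(1+Ctc^p\delta^2)^n\le C$. If $\mathsf{Var}(T)\le e^D$, then $\tau\mapsto\mathbb E_\tau T-\mathbb E_0T$ is holomorphic on this disc and bounded by $Ce^{D/2}$. Its Taylor polynomial of degree $\ell$ therefore approximates it on $[-1,1]$ within $Ce^{D/2}3^{-\ell}=o(\varepsilon)$.

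By the theorem of Bernstein (1914), every polynomial of degree at most $\ell$ differs from $|\tau|$ by at least $1/(C\ell)$ somewhere on $[-1,1]$. Together with (14), this gives $\mathsf{Bias}(T)\ge\varepsilon\ell^2/C-C\varepsilon\ge\varepsilon$. ∎

### 4.5 Proof of Theorem 2.3

Call an event *overwhelming* if the probability of its complement is smaller than every negative power of $n$, uniformly over $\mathcal P$. All the statistics in Section 2.3 are bounded by a fixed power of $n$. This gives the polynomial variance bound, and it allows us to work on overwhelming events. Below, $\nu>0$ is a small constant, which may decrease from line to line and does not depend on $k_0$ or $J$.

**The thresholds.** For $x\in Q$ and $i\in\mathcal I$, let $z_i(x)$ be the vector with coordinates $t^{-1}\{1-F_j(q_{Q,j,i_j}|x)\}$. We claim that, on an overwhelming event,

$$\|z_i(x)-y-bi\|\le C\delta,\qquad|f(x)/\widehat f-1|\le n^{-\nu},\tag{15}$$

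for all $Q$, $x\in Q$ and $i$.

The second bound follows from $(\mathcal D)$ and Bernstein's inequality, as does $N_Q\ge nc^p/C$. For the first, condition on the covariates. Take two points at which the survival function of $Y^{(j)}$, at the center of $Q$, equals $t(y_j+bl\pm2A\delta)$. By $(\mathcal F_m)$, each of the $N_Q$ observations exceeds these points with the same probabilities, up to $At\delta$. Since $N_Qt\delta^2\ge n^{\nu_0}/C$, Bernstein's inequality places $q_{Q,j,l}$ between the two points with overwhelming probability. A union bound over the polynomially many cells and another use of $(\mathcal F_m)$ prove (15).

We now condition on the first part of the sample and assume (15).

**The mean of $\widehat L_t$.** Let $\Phi:=L(\cdot|x_0)+t^aM(\cdot|x_0)$ if $s>1$. If $s=1$, let $\Phi:=L_t(\cdot|x_0)$, which is Lipschitz because the $U_j$ are uniform. In both cases, $\Phi$ has bounded Hölder norm of order $s$ on $\mathcal Y$, and $L_t(z|x)=\Phi(z)+O(\varepsilon)$ on all the cells.

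Put $z_{Q,i}:=\mathbb E[z_i(X)|X\in Q]$ and $\overline\pi_Q:=\mathbb E\pi_Q=1+O(n^{-\nu})$. Then

$$\mathbb E\widehat G_i=\frac1B\sum_Q\overline\pi_Q^{K'}\,\mathbb E\big[L_t(z_i(X)|X)\,\big|\,X\in Q\big],\qquad\mathbb E\widehat V_{i\alpha}=\frac1B\sum_Q\overline\pi_Q^{K'}\Big(\frac{z_{Q,i}-y}{b}\Big)^\alpha .$$

On $Q$ we have $\|z_i(x)-z_{Q,i}\|\le Ah'^\eta/t\le A\min(\delta,\sqrt\varepsilon)$. Expand $\Phi$ around $z_{Q,i}$. The linear term, present when $s>1$, has mean zero. The remainder is of order $\min(\delta,\sqrt\varepsilon)^{\min(s,2)}\le\varepsilon$. The conditional expectation above is therefore $\Phi(z_{Q,i})+O(\varepsilon)$.

Now expand $\Phi$ around $y$ to order $K$, with remainder $O(b^s)=O(\varepsilon)$. Writing $\beta_\alpha:=b^{|\alpha|}\partial^\alpha\Phi(y)/\alpha!$ and using (15), we obtain

$$\mathbb E(\widehat G-\widehat V\beta)=O(\varepsilon),\qquad\mathbb E\widehat V=V+O(n^{-\nu}).\tag{16}$$

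By (2), the error $\Delta_k:=\widehat\beta^{(k)}-\beta$ satisfies

$$\Delta_k=V^{-1}(V-\widehat V^{(k)})\Delta_{k-1}+V^{-1}(\widehat G^{(k)}-\widehat V^{(k)}\beta),\tag{17}$$

and $\Delta_{k-1}$ is independent of $(\widehat G^{(k)},\widehat V^{(k)})$. Hence $\|\mathbb E\Delta_k\|\le Cn^{-\nu}\|\mathbb E\Delta_{k-1}\|+C\varepsilon$. For $k_0$ large enough,

$$\mathbb E\widehat L_t=L(y|x_0)+t^aM(y|x_0)+O(\varepsilon).\tag{18}$$

**The variance of $\widehat L_t$.** Suppose that functions $f_{Q,1},\dots,f_{Q,K'}$ vanish unless $X\in Q$, and satisfy $|\mathbb Ef_{Q,l}|\le C$ and $\mathbb Ef_{Q,l}^2\le Cn/m'$. Integrate out all but $k\ge1$ arguments of the kernel $B^{-1}\sum_Q\bigotimes_lf_{Q,l}$. Since the cells are disjoint, the result has second moment at most $CB^{-1}(n/m')^k$. Hoeffding's variance formula for $U$-statistics then gives

$$\operatorname{Var}\Big(B^{-1}\sum_Q\mathbb U[f_{Q,1},\dots,f_{Q,K'}]\Big)\le\frac CB\sum_{k=1}^{K'}m'^{-k}.$$

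Let $m:=nth'^p$. The functions $\pi_Q$, $\psi_{Q,i}$ and $b\phi_{Q,i,j}$ meet these conditions with $m'=m$, and $\phi_{Q,i,j}$ meets them with $m'=mb^2$. As $|\beta_\alpha|\le Cb^{|\alpha|}$,

$$\operatorname{Var}(\widehat G-\widehat V\beta)_i\le\frac CB\sum_{k=1}^{K'}m^{-k},\qquad\operatorname{Var}\widehat V_{i\alpha}\le\frac CB\sum_{k=1}^{K'}(mb^2)^{-k}.\tag{19}$$

For $s=1$ no function $\phi_{Q,i,j}$ occurs, and the factor $b^2$ can be omitted. Moreover,

$$Bm\asymp n\varepsilon^{\kappa_0},\qquad m\asymp\min\{n\varepsilon^{\kappa_0},\ ntc^p,\ n\varepsilon^{\kappa_1}\},\qquad ntc^p\ge b^{-2}.$$

Assume $\mu<1/\kappa_*$. We claim that the first bound in (19) is $O((n\varepsilon^{\kappa_0})^{-1})$ and the second is $O(n^{-\nu})$. For $s\le2$ this is immediate, because $K'=1$.

For $s>2$ we have $m\to\infty$, which settles the first bound. In the second, it suffices to consider $k=1$ and $k=K$. The term $k=1$ is of order $(n\varepsilon^{\kappa_0+2/s})^{-1}=O(n^{-\nu})$. It dominates if the minimum above is attained by one of its first two entries, since then $mb^2\ge1/C$. Otherwise, the term $k=K$ is of order
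$$\big(n^K\varepsilon^{\kappa_0+(K-1)\kappa_1+2K/s}\big)^{-1}=O(n^{-\nu}).$$
This proves the claim. Combining it with (16) and (17),

$$\mathbb E\|\Delta_k\|^2\le Cn^{-\nu}\,\mathbb E\|\Delta_{k-1}\|^2+C\{\varepsilon^2+(n\varepsilon^{\kappa_0})^{-1}\}.$$

For $k_0$ large enough, therefore,

$$\mathbb E\{\widehat L_t-L(y|x_0)-t^aM(y|x_0)\}^2\le C\{\varepsilon^2+(n\varepsilon^{\kappa_0})^{-1}\}.\tag{20}$$

**Removal of the second order term.** On an overwhelming event, Step 3 retains at least $\sqrt n/C$ observations. By the Vapnik–Chervonenkis inequality, we may also assume that their joint empirical distribution function is uniformly within $n^{-1/8}$ of its expectation. For $t'=2^lt_1$, the empirical thresholds then have conditional exceedance probabilities $t'y_j+O(n^{-1/8}+h_1^\eta)$ throughout the window. Consequently,

$$e_l=L(y|x_0)+(2^lt_1)^aM(y|x_0)+O\big(t_1^\gamma+h_1^\zeta+(n^{-1/8}+h_1^\eta)/t_1\big).$$

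For $\nu_1$ small, the remainder is $O(t_1^\gamma)$. Since $|M(y|x_0)|\ge1/A$, we get $|\widehat\vartheta-2^a|\le Ct_1^{\gamma-a_1}$. With $t=\varepsilon^{1/\gamma}$ and $J$ large enough,

$$\sum_{l=0}^Jw_l\{L(y|x_0)+(2^lt)^aM(y|x_0)\}=L(y|x_0)+t^aM(y|x_0)\Big(\frac{2^a-\widehat\vartheta}{1-\widehat\vartheta}\Big)^J=L(y|x_0)+O(\varepsilon).$$

The weights $w_l$ are bounded and independent of the $\widehat L_{2^lt}$. The bias bound thus follows from (18), and the mean squared error bound from (20). ∎

### 4.6 Proof of Corollary 2.4

Part (a) combines Proposition 2.1 with Theorems 2.2 and 2.3, since $n^{-2\mu}\le n^{\mu\kappa_0-1}$ for $\mu\ge1/(\kappa_0+2)$.

For (b), suppose that $\mathsf{MSE}(T)\le\varepsilon^2$ with $\varepsilon$ small. Proposition 2.1 gives $\varepsilon\ge n^{-1/(\kappa_0+2)}/C$. Theorem 2.2 with $D=\lceil\log n\rceil$ gives $\varepsilon\ge n^{-1/\kappa-o(1)}$.

Conversely, $s\le2+4/r$ means that $\kappa_1\le\kappa$. Since $K<s$, this implies $\kappa_*\le\max(\kappa_0+2,\kappa)$. Theorem 2.3 then gives $\mathsf{MSE}(\overline L)=O(n^{-2\mu})$ for every $\mu<1/\max(\kappa_0+2,\kappa)$. ∎

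## References

Beirlant, J., Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2016). Bias-corrected estimation of stable tail dependence function. *Journal of Multivariate Analysis*, **143**, 453–466.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, **37**, 1–57.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, **39**, 1012–1041.

Chang, W. and Kuchibhotla, A.K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, **51**, 1510–1533.

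Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, **17**, 440–442.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis*, **64**, 25–47.

Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2018). Local estimation of the conditional stable tail dependence function. *Scandinavian Journal of Statistics*, **45**, 590–617.

Escobar-Bach, M., Goegebeur, Y. and Guillou, A. (2020). Bias correction in conditional multivariate extremes. *Electronic Journal of Statistics*, **14**, 1773–1795.

Fougères, A.L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. *Annals of Statistics*, **43**, 903–934.

Gardes, L. and Girard, S. (2015). Nonparametric estimation of the conditional tail copula. *Journal of Multivariate Analysis*, **137**, 1–16.

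Gomes, M.I., de Haan, L. and Rodrigues, L.H. (2008). Tail index estimation for heavy-tailed models: accommodation of bias in weighted log-excesses. *Journal of the Royal Statistical Society, Series B*, **70**, 31–52.

Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, **80**, 1769–1790.

Kennedy, E.H., Balakrishnan, S., Robins, J.M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, **52**, 793–816.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics*, **50**, 2386–2415.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Liu, R.C. and Brown, L.D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics*, **21**, 1–13.

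Low, M.G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, **23**, 824–835.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, **2**, 1–24.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.
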